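# Golden and Silver Regret Exponents for Randomised Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian Bellman operator (BBO) framework of Fellows, Hartikainen and Whiteson explores by randomising the regulariser of a regression while leaving its targets untouched. We ask how well such an agent can explore under the best choice of prior, and answer the question for all convex regularisers whose law is fixed in advance. The optimal worst-case regret exponent is $(\sqrt5-1)/2$, the reciprocal of the golden ratio. When mean rewards are drawn from a bounded density, the optimal Bayesian regret exponent is $\sqrt2-1$, the reciprocal of the silver ratio. Our lower bounds already hold in a one-armed bandit. We match them, up to logarithms, in tabular episodic MDPs using Student-$t$ anchors with $(\sqrt5-1)/2$ and $\sqrt2$ degrees of freedom respectively. Gaussian anchors have nearly linear regret.

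## 1 Introduction

Model-free Bayesian reinforcement learning (RL) needs a cheap substitute for a posterior sample. In BBO [1], the substitute comes from randomised priors (RP): a prior $e^{-R(\phi)}$ is recentred at a random anchor $\epsilon$, and the agent acts on the resulting maximum a posteriori estimate. This procedure drives exploration in the RP-BBAC algorithm, and Fellows et al. prove that its estimates concentrate on the same limit as the exact posterior.

An estimate can concentrate too quickly to be useful for exploration. After $n$ observations, an anchor moves the estimate by order $1/n$, whereas the statistical error is of order $1/\sqrt n$. However, the framework leaves the prior unspecified, and a better prior might make up the difference.

In this paper we find out exactly how much of the difference can be recovered. The table gives the exponent $\limsup_T\log(\text{regret})/\log T$ over $T$ episodes of a one-armed bandit. Our upper bounds extend to tabular MDPs, with constants polynomial in the size and horizon of the MDP.

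| Agent | Worst case | Uniformly random mean |
|---|---|---|
| RP with a fixed Gaussian prior | $1$ | $1$ |
| **Best fixed convex randomisation** | $(\sqrt5-1)/2\approx0.618$ | $\sqrt2-1\approx0.414$ |
| Best convex randomisation tuned to $T$ | $1/2$ | $1/3$ |
| UCB, for comparison [2] | $1/2$ | $0$ |

## 2 Exploration with Randomised Priors

### 2.1 Preliminaries

We use episodic MDPs in place of the discounted MDPs of [1], so that regret has its usual meaning. There are $S$ states, at most $A$ actions per state, a horizon $H$, a fixed initial state, and rewards in $[-1,1]$. States include the stage index, so each is visited at most once per episode. Some state-action pairs may be *exits*, which are known to end the episode with a known reward. The other $d\ge1$ pairs have unknown reward and transition distributions.

Write $V^\pi$ for the expected return of a deterministic policy, and fix an optimal policy $\pi^\star$. If the agent follows $\pi_t$ in episode $t$, its regret is
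$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\delta_t,\qquad \delta_t=V^{\pi^\star}-V^{\pi_t}\in[0,2H].$$
The *gap* $\Delta$ is the least positive value of $V^{\pi^\star}-V^\pi$, or $\infty$ if there is none. The symbol $\lesssim$ hides factors polynomial in $S,A,H$ and $\log T$, which may also depend on the parameters $\nu,\kappa,C_\Pi$ introduced below.

### 2.2 Prior-only vs Target Randomisation

We use the Gaussian BBO model with one parameter for each unknown pair $x$. Given $Q$-function parameters $\omega$, a past transition $(x_i,r_i,s_i')$ has target $b_i=r_i+\max_a\omega(s_i',a)$. Exits take their known values, and terminal states have value zero.

In each episode the agent draws a regulariser $G$, solves
$$\omega=\psi^\star(\omega),\qquad \psi^\star(\omega)=\arg\min_\phi\Big\{G(\phi)+\tfrac12\sum_i(b_i-\phi_{x_i})^2\Big\},\tag{1}$$
and acts greedily with respect to $\omega$. The likelihood variance is absorbed into $G$. Ties are broken by a fixed, possibly random, rule that ignores the data.

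The choice $G(\phi)=R(\phi-\epsilon)$ is the RP posterior of [1] without ensembling. For $R=\frac12\|\cdot\|_2^2$, equation (1) has a unique solution, found by backward induction:
$$\omega_x=\frac{\epsilon_x+\sum_{i:x_i=x}b_i}{n_x+1},\tag{2}$$
where $n_x$ counts the visits to $x$. For fixed targets and $\epsilon_x\sim\mathcal N(0,1)$, this has variance $(n_x+1)^{-2}$, while the posterior has variance $(n_x+1)^{-1}$. The exact sampler of Osband et al. [3] supplies the missing variance by also adding noise to each $b_i$.

### 2.3 Questions Raised by Prior-only Randomisation

Since the agent in (1) has no other source of exploration, we ask:

1. Do the priors proposed for BBO lead to efficient exploration?
2. What limit applies to every convex regulariser and every anchor distribution?
3. Can this limit be attained in MDPs that require deep exploration?

**Contribution:** Corollary 1.1 answers Question 1 negatively. Theorem 1 answers Question 2 and identifies the tail behaviour that any optimal randomisation must have. Theorem 2 answers Question 3 positively.

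## 3 Limits of Convex Randomisation

*All proofs are given in Appendix A.*

**Assumption 1 (Fixed Convex Randomisation).** The regularisers in different episodes are i.i.d. and independent of the environment, and their law does not depend on $T$. Each is proper, lower semicontinuous and convex, with a unique minimiser.

This permits arbitrary anchor distributions, random regularisation weights and convex constraints. The anchors need not be drawn from the prior.

### 3.1 A Lower Bound for Every Prior

Let $M_\theta$ be the MDP with $H=1$, one exit paying $0$, and one arm paying $\pm1$ with mean $\theta$. Its targets do not depend on $\omega$, so (1) is well defined. Set
$$\mathcal R_0(T)=\sup_{|\theta|\le1}\mathrm{Reg}_T(M_\theta),\qquad \mathcal R_\kappa(T)=\int_{-1}^1\mathrm{Reg}_T(M_\theta)\,\tfrac\kappa2|\theta|^{\kappa-1}d\theta\quad(\kappa>0).$$
Thus $\kappa=0$ is the worst case and $\kappa=1$ is Bayesian regret for uniform $\theta$. Let $m_\kappa$ be the positive root of
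$$m^2=(\kappa+1)m+1.\tag{3}$$
Then $m_0=(1+\sqrt5)/2$ is the golden ratio and $m_1=1+\sqrt2$ is the silver ratio.

Convexity makes the agent's decision blind to its sample size. The probability of playing the arm is a nondecreasing function $p(Y)$ of the arm's total reward $Y$ alone (Lemma 1). The agent cannot distinguish $k$ losses in $k$ plays, which is strong evidence, from a deficit of $k$ after $k^2$ plays, which is noise. Write $q(k)=p(-k)$.

**Theorem 1.** *Fix $\kappa\ge0$. There is a constant $c_\kappa>0$ such that, under Assumption 1:*

*i) $\mathcal R_\kappa(T)\ge c_\kappa T^{1/m_\kappa}$ for infinitely many $T$;*

*ii) if $\mathcal R_\kappa(T)\le T^{1/m_\kappa+o(1)}$, then $q(k)=k^{-(m_\kappa-1)+o(1)}$;*

*iii) if $G(\phi)=\frac\lambda2\|\phi-\epsilon\|_2^2$ with fixed $\lambda>0$, and $\epsilon$ has the same law as $-\epsilon$, then i) also holds when the exit is replaced by an unknown arm that always pays $0$.*

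In iii), the supremum or average defining $\mathcal R_\kappa$ also runs over the two labellings of the arms.

To see informally where (3) comes from, suppose that $q(k)\approx k^{-\nu}$. A clearly bad arm is then played about $T^{1/(1+\nu)}$ times. A good arm with mean $1/k$ has a constant chance of staying $k$ behind for $k^2$ plays, and these plays take $k^{2+\nu}$ episodes. Gaps of order $T^{-1/(2+\nu)}$ can therefore remain unresolved, at an average cost of $T^{1-(1+\kappa)/(2+\nu)}$. The two exponents agree when $1+\nu=m_\kappa$.

### 3.2 Standard Priors

Fellows et al. assume a Lipschitz $R$ in their analysis, draw anchors from a density of the same form as the prior, and use finite ensembles with a Gaussian prior in RP-BBAC. Each of these choices is far from the limit in Theorem 1.

**Corollary 1.1.** *In the one-armed problem, with $c>0$ depending on the prior and $\kappa$:*

*i) Regret in $M_{1/2}$ is linear if minimisation is over an interval with $0$ in its interior on which $G$, convex or not, is $\ell$-Lipschitz for a fixed $\ell$. It is also linear if $R$ is finite and convex and the anchors form a finite ensemble drawn once.*

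*ii) For quadratic $R$ and Gaussian anchors, $\mathcal R_\kappa(T)\ge cT/(\log T)^{(1+\kappa)/2}$ for all large $T$.*

*iii) Under Assumption 1, if $R:\mathbb R\to\mathbb R$ is even and the anchor density is proportional to $e^{-R}$, then $\mathcal R_\kappa(T)\ge cT/(\log T)^{2+2\kappa}$ for infinitely many $T$.*

These bounds use noisy targets, so they do not conflict with the success of RP on deterministic control tasks.

## 4 Heavy-tailed Randomised Priors

### 4.1 Student-$t$ Anchors

Theorem 1 ii) prescribes a polynomial tail. We keep the quadratic regulariser and update (2), and draw
$$\epsilon=\rho z,\qquad z\sim\mathcal N(0,I_d),\qquad \rho=\sqrt{\nu/\chi_\nu^2},\tag{4}$$
with $\rho$ and $z$ independent. This is the multivariate Student-$t$ distribution with $\nu$ degrees of freedom. All coordinates share one scale, so a single large draw affects an entire trajectory.

**Assumption 2 (Margin).** The MDP is drawn from a distribution $\Pi$ satisfying $\Pi(\Delta\le x)\le C_\Pi x^\kappa$ for all $x>0$.

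For $\kappa=0$ this allows every MDP. It holds with $\kappa=1$ when the transitions and exits are fixed and the unknown mean rewards have a bounded joint density, because the finitely many differences $V^\pi-V^{\pi'}$ are affine in those means. It also holds for the distribution defining $\mathcal R_\kappa$.

**Theorem 2.** *The agent defined by (2) and (4) has the following guarantees.*

*i) For every $\nu>0$ and every MDP,*
$$\mathrm{Reg}_T\lesssim T^{1/(1+\nu)}+\max\big\{\Delta,\,T^{-1/(2+\nu)}\big\}^{-(1+\nu)}.$$

*ii) Under Assumption 2, the choice $\nu=m_\kappa-1$ gives $\mathbb E_\Pi\mathrm{Reg}_T\lesssim T^{1/m_\kappa}$.*

The agent uses neither $T$ nor $\Delta$. Together, Theorems 1 and 2 show that $1/m_\kappa$ is the optimal exponent.

Analyses of randomised exploration usually rely on optimism occurring with constant probability. Here that probability can vanish as data accumulate. We show instead that a rare large anchor has a constant chance of selecting a policy nearly as uncertain as $\pi^\star$. Since the total uncertainty of the selected policies is polylogarithmic, $\pi^\star$ cannot remain uncertain for too many episodes.

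### 4.2 Tuning the Prior to the Horizon

A prior that represents beliefs about the MDP does not depend on how long the agent will run. If we nevertheless allow this dependence, the worst-case exponent improves to $1/2$, but Bayesian regret remains polynomial.

**Corollary 2.1.** *If the law in Assumption 1 may depend on $T$, then $\mathcal R_\kappa(T)\ge c_\kappa' T^{1/(2+\kappa)}$ for all large $T$, where $c_\kappa'>0$. Under Assumption 2, update (2) with $\epsilon=T^{1/(2+\kappa)}z$ achieves $\mathbb E_\Pi\mathrm{Reg}_T\lesssim T^{1/(2+\kappa)}$.*

For uniform $\theta$ this rate is $T^{1/3}$. By comparison, integrating the gap-dependent bound for UCB [2] gives $O(\log^2T)$.

## 5 Related Work

Pearce et al. [4] observed that anchoring without target noise underestimates the posterior covariance. The closest work to ours is that of Dwaracherla et al. [5]. They lower bound the KL divergence between the posterior and an unbiased prior-only Gaussian ensemble in linear regression, and study bandits experimentally. Kolter and Ng [6] showed that deterministic bonuses decaying faster than $n^{-1/2}$ can miss the optimal policy, which is the mechanism of Corollary 1.1 i). Approximate inference [7] and unsuitable priors [8] are also known to damage Thompson sampling. To our knowledge, earlier work neither bounds regret from below over all fixed convex randomisations nor gives one with sublinear regret in stochastic MDPs.

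Agents that perturb their targets achieve $\tilde O(\sqrt T)$ regret in tabular MDPs [9] and, with finite ensembles, in linear bandits [10]. We borrow the use of Gaussian anti-concentration along the empirical occupancy of $\pi^\star$ from Russo [9], and the $(1+1/H)$ recursion from Azar et al. [11]. Counting suboptimal episodes at every accuracy follows Dann et al. [12].

Some restriction such as convexity is necessary for our lower bound. Perturbing a log-prior by a Gumbel process makes the maximum a posteriori estimate an exact posterior sample [13]. Arbitrary nonconvex regularisers can therefore reproduce Gaussian Thompson sampling, which has $O(\sqrt T)$ regret in two-armed bandits [14].

## 6 Conclusion

We have determined the cost of exploring by randomising only a fixed convex prior. Replacing Gaussian anchors with Student-$t$ anchors reduces the regret exponent from $1$ to $1/m_\kappa$, and no fixed convex randomisation improves on this. Our upper bounds use tabular parameters and a fresh anchor in each episode, and we have not optimised their dependence on $S$, $A$ and $H$. For problems without exits, our lower bound covers quadratic regularisers with symmetric anchors; other randomisations remain open there.

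## A Proofs

Throughout, each unknown pair has a pre-drawn i.i.d. sequence of outcomes, and its $j$th visit reveals the $j$th outcome.

### A.1 Preliminaries for Theorem 1

**Lemma 1 (Decisions Ignore the Sample Size).** *Under Assumption 1, the conditional probability of playing the arm in $M_\theta$ is a nondecreasing function $p(Y)$ of its total observed reward $Y$.*

*Proof.* After $n$ plays, the unique minimiser $\psi$ in (1) is characterised by $Y-n\psi\in\partial G(\psi)$. Thus $\psi=0$ exactly when $Y\in\partial G(0)$. If this interval is nonempty, monotonicity of $\partial G$ gives $\psi>0$ when $Y$ lies above it and $\psi<0$ when $Y$ lies below it. If it is empty, the domain of $G$ lies on one side of $0$, and $\psi$ has a constant nonzero sign. The decision depends only on the sign of $\psi$ and the tie-breaking rule. Averaging over $G$ proves the claim. ∎

In the two-armed setting of Theorem 1 iii), put $\xi=\lambda\epsilon$ and define instead $q(k)=P(\|\xi\|_\infty\ge k)$.

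**Lemma 2 (Two Costs).** *In either setting there is $c>0$, depending only on $\kappa$, such that for all sufficiently large integers $k$ and $T$:*

*a) $\mathcal R_\kappa(T)\ge c\min\{k,Tq(k)\}$;*

*b) if $T\ge40k^2$ and $Tq(k)\le k^2/2$, then $\mathcal R_\kappa(T)\ge cTk^{-1-\kappa}$.*

*In the one-armed setting, the thresholds for $k$ and $T$ do not depend on the law of $G$.*

*Proof.* **One arm, a).** Let $n$ be the number of plays in $T$ episodes. While at most $k$ plays have occurred, $Y\ge-k$, so the arm is played with probability at least $q(k)$. Hence $\mathbb En\ge Tq(k)P(n\le k)$. Also $\mathbb En\ge kP(n>k)$, so
$$\mathbb En\ge\tfrac12\min\{k,Tq(k)\}.$$
For $\theta\le-1/2$ each play costs at least $1/2$, which proves a).

**One arm, b).** Take $\theta\in[1/k,2/k]$ and let $Y_j$ be the sum of the first $j$ rewards. Consider the event
$$\mathcal T=\{Y_j\le-21k\text{ for all }k^2\le j\le20k^2\}.$$
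Its probability is smallest at $\theta=2/k$. For that value, $Y_{\lfloor k^2t\rfloor}/k$ converges in law to Brownian motion with drift $2$, which stays strictly below $-21$ on $[1,20]$ with positive probability. So $P(\mathcal T)$ is bounded below by a positive absolute constant for large $k$.

Realise the decision in episode $t$ as $\{U_t<p(Y)\}$, with independent uniform variables $U_t$. Call the episode *large* if $U_t<q(k)$. By Markov's inequality, there are fewer than $8k^2$ large episodes with probability at least $15/16$, independently of $\mathcal T$. On $\mathcal T$, only large episodes play the arm while its count is in $[k^2,20k^2]$. When both events hold, the arm is therefore played at most $9k^2\le T/2$ times.

The regret is thus at least a constant times $T/k$. For $\kappa>0$ the interval $[1/k,2/k]$ has mass $\frac12(2^\kappa-1)k^{-\kappa}$, which proves b).

**Two arms, a).** By symmetry, some coordinate, say the first, satisfies $P(\xi_1=\|\xi\|_\infty\ge k)\ge q(k)/4$. Use the labelling in which arm 1 has mean $\theta\le-1/2$. Then
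$$\psi_1=\frac{Y+\xi_1}{n_1+\lambda},\qquad\psi_2=\frac{\xi_2}{n_2+\lambda}.$$
Let $T>8\lambda$. In an episode $t\ge T/2+1$ with $n_1\le\min\{k/2,T/8\}$, we have $n_2+\lambda>2(n_1+\lambda)$. If also $\xi_1=\|\xi\|_\infty\ge k$, then
$$\psi_1\ge\frac{\xi_1}{2(n_1+\lambda)}>\psi_2.$$
The counting argument above gives regret at least a constant times $\min\{k,T,Tq(k)\}=\min\{k,Tq(k)\}$.

**Two arms, b).** Let arm 1 have mean $\theta\in[1/k,2/k]$, and condition on a reward sequence in $\mathcal T$. Now call an episode large if $\|\xi\|_\infty\ge k$. While $n_1\in[k^2,20k^2]$, an episode that is not large has
$$\psi_1<-\frac{20k}{20k^2+\lambda}\le-\frac{k}{k^2+\lambda}.$$
It therefore chooses arm 2 if either $\xi_2\ge0$ or $n_2\ge k^2$.

An episode is not large and has $\xi_2\ge0$ with probability at least $1/2-q(k)\ge3/8$. Consider the $8k^2$ episodes after $n_1$ reaches $k^2$, if it ever does. By Markov's inequality applied to the other episodes, the probability that fewer than $k^2$ are of this kind is at most $5/7$. The probability of at least $8k^2$ large episodes by time $T$ is at most $1/16$.

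With probability at least $1/5$, neither failure occurs. Then arm 1 is played at most $k^2+8k^2+8k^2\le T/2$ times, and b) follows as before. ∎

### A.2 Proof of Theorem 1

Write $m=m_\kappa>1$. Equation (3) is equivalent to $m-\kappa=(m+1)/m$.

**Claims i) and iii).** Suppose that $\mathcal R_\kappa(T)\le\frac c4T^{1/m}$ for all large $T$. Lemma 2 a) with $T=\lfloor k^m\rfloor$ gives $Tq(k)\le k/4$, so $q(k)\le\frac12k^{1-m}$ for large $k$. Lemma 2 b) then applies with $T=\lfloor k^{m+1}\rfloor$ and yields
$$\tfrac c2k^{m-\kappa}\le\mathcal R_\kappa(T)\le\tfrac c4k^{(m+1)/m},$$
a contradiction.

**Claim ii).** Fix $\eta\in(0,1)$ and let $k$ be large. At $T=\lfloor k^{m-\eta}\rfloor$ the regret is $o(k)$, so Lemma 2 a) gives $q(k)\le2k^{1-m+\eta}$.

At $T=\lfloor k^{m+1+\eta}\rfloor$ the regret is at most $k^{m-\kappa+\eta/m+o(1)}=o(Tk^{-1-\kappa})$. The condition on $q(k)$ in Lemma 2 b) must therefore fail, giving $q(k)>\frac12k^{1-m-\eta}$. Let $\eta\downarrow0$. ∎

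**Proof of Corollary 1.1.**

*i)* In the Lipschitz case, comparing a minimiser $\psi\ge0$ with $\psi-h$ as $h\downarrow0$ gives $Y\ge n\psi-\ell\ge-\ell$. So the arm is never played once $Y<-\ell$. For a finite ensemble, choose $\ell$ so that, with probability at least $1/2$, every member has $\inf\partial G(0)\ge-\ell$. The same conclusion holds on that event. In both cases, the first $\lfloor\ell\rfloor+1$ rewards are all $-1$ with positive probability, and the number of plays is then bounded.

*ii)* Here $q(k)\le e^{-c'k^2}$ for some $c'>0$ and all large $k$. Apply Lemma 2 b) with $k=\lceil\sqrt{(\log T)/c'}\,\rceil$.

*iii)* Since $R$ is even, the proof of Lemma 1 gives $q(k)\le P(R_+'(\epsilon)\ge k)$. Integrability and convexity imply that $R_+'$ is eventually bounded below by a positive constant. Hence $P(\epsilon>x)\le Ce^{-R(x)}$ for large $x$.

There are $x_j\to\infty$ with $R_+'(x_j)<R(x_j)^2$, since otherwise the positive function $1/R$ would eventually have slope at most $-1$. Put $k_j=\lceil R(x_j)^2\rceil$ and $T_j=\lceil e^{R(x_j)}\rceil$. Then $T_jq(k_j)\le T_jP(\epsilon>x_j)\le2C$, and Lemma 2 b) applies for large $j$. ∎

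### A.3 Preliminaries for Theorem 2

We analyse (2) with $\epsilon=\rho z$ for any positive scale $\rho$ independent of $z$. Write $\bar F(a)=P(\rho>a)$ and set
$$L=\log(100SdT^2),\qquad Z=\sqrt{2L},\qquad\beta=4SH^{3/2}\sqrt L,\qquad J=4\sqrt d\,Z+1.$$

Let $\mathcal F_t$ be the history before the anchor of episode $t$ is drawn. Let $n_{xs'}$ count transitions from $x$ to $s'$, and let $\bar r_x$ be the true mean reward. Define $\mathcal G_t\in\mathcal F_t$ as the event that, for all unknown pairs $x$ and states $s'$,
$$\Big|\sum_{i:x_i=x}(r_i-\bar r_x)\Big|\le\sqrt{2n_xL},\qquad|n_{xs'}-n_xP(s'|x)|\le\sqrt{2n_xL},\tag{5}$$
$$n_{xs'}\le(1+1/H)\,n_xP(s'|x)+HL.\tag{6}$$
For a fixed count, each inequality in (5) fails with probability at most $2e^{-L}$ by Hoeffding's inequality. Inequality (6) fails with probability at most $e^{-L}$, because $X\sim\mathrm{Bin}(n,p)$ satisfies $\mathbb Ee^{X/H}\le\exp\{np(1+1/H)/H\}$. A union bound over pairs, states and counts gives $P(\mathcal G_t^c)\le1/(20T)$. Also, $P(\|z\|_\infty>Z)\le2de^{-L}\le1/(50T)$.

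Define the substochastic kernel $\hat P(s'|x)=n_{xs'}/(n_x+1)$. Let $\hat\mu^\pi_x$ be the probability that $\pi$ visits the unknown pair $x$ under $\hat P$, treating missing mass as termination. We measure the uncertainty of $\pi$ by
$$w^\pi_x=\frac{\hat\mu_x^\pi}{n_x+1},\qquad u^\pi=\|w^\pi\|_1.$$
In episode $t$, abbreviate $u_t=u^{\pi_t}$ and $u_t^\star=u^{\pi^\star}$.

**Lemma 3 (Policy Comparison).** *On $\mathcal G_t$,*
$$\delta_t+\rho\langle z,w^{\pi^\star}\rangle\le\rho\langle z,w^{\pi_t}\rangle+\beta\sqrt{u_t}+\beta\sqrt{u_t^\star}.\tag{7}$$

*Proof.* Define $\tilde Q^\pi$ and $\tilde V^\pi$ by (2), replacing each maximisation with the action of $\pi$. Since $\hat P$ is nonnegative, backward induction shows that $\pi_t$ maximises $\tilde V^\pi$. Subtracting the true action value gives
$$(\tilde Q^\pi-Q^\pi)(x)=\frac{\epsilon_x+e_x^\pi}{n_x+1}+\sum_{s'}\hat P(s'|x)(\tilde V^\pi-V^\pi)(s'),$$
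where
$$e_x^\pi=\sum_{i:x_i=x}\big(r_i+V^\pi(s_i')-Q^\pi(x)\big)-Q^\pi(x).$$
At exits the difference is zero. Unrolling from the initial state gives $\tilde V^\pi-V^\pi=\langle\epsilon+e^\pi,w^\pi\rangle$.

By (5), simultaneously for all $\pi$,
$$|e_x^\pi|\le(1+SH)\sqrt{2n_xL}+H\le4SH\sqrt{L(n_x+1)}.$$
Since $\sum_x\hat\mu_x^\pi\le H$, Cauchy–Schwarz gives $|\langle e^\pi,w^\pi\rangle|\le\beta\sqrt{u^\pi}$. Now use $\tilde V^{\pi_t}\ge\tilde V^{\pi^\star}$. ∎

**Lemma 4 (Total Uncertainty).**
$$W:=\mathbb E\sum_{t=1}^Tu_t\mathbf 1_{\mathcal G_t}\le3(1+SH^2L)\,d\,(1+\log T).$$

*Proof.* Fix $\pi$. Let $f(s)\in[0,H]$ be the expected sum of $1/(n_x+1)$ over the unknown pairs visited from $s$ under $\pi$ and $\hat P$. If $x=(s,\pi(s))$ is unknown, (6) gives
$$f(s)\le\frac{1+SH^2L}{n_x+1}+\Big(1+\frac1H\Big)\sum_{s'}P(s'|x)f(s').$$
Since $(1+1/H)^H\le3$, on $\mathcal G_t$ the quantity $u^\pi$ is at most $3(1+SH^2L)$ times the corresponding expected sum in the true MDP. Take $\pi=\pi_t$ and sum over $t$. Each pair is visited at most once per episode, so along the actual trajectories it contributes at most $\sum_{j\le T}1/j$. ∎

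**Lemma 5 (Large Anchors Explore).** *Let*
$$E_t=\{\langle z,w^{\pi^\star}\rangle\ge\|w^{\pi^\star}\|_2,\ \|z\|_\infty\le Z\}.$$
*Then $P(E_t\mid\mathcal F_t,\rho)\ge1/8$. On $\mathcal G_t\cap E_t$, the inequality $\rho\sqrt{u_t^\star}\ge2\beta\sqrt d$ implies $u_t\ge u_t^\star/J$.*

*Proof.* The vector $w^{\pi^\star}$ is $\mathcal F_t$-measurable, so the probability is at least $P(\mathcal N(0,1)\ge1)-1/50\ge1/8$. Since $\delta_t\ge0$ and $\|w^{\pi^\star}\|_2\ge u_t^\star/\sqrt d$, inequality (7) gives
$$\rho u_t^\star/\sqrt d\le\rho Zu_t+\beta\sqrt{u_t}+\beta\sqrt{u_t^\star}.$$
Substituting $\beta\le\rho\sqrt{u_t^\star}/(2\sqrt d)$ yields
$$u_t^\star\le2\sqrt d\,Zu_t+\sqrt{u_tu_t^\star}\le2\sqrt d\,Zu_t+\tfrac12(u_t+u_t^\star).$$
Rearranging proves the claim. ∎

**Lemma 6 (Counting Suboptimal Episodes).** *Let $N(g)=\sum_{t\le T}P(\delta_t\ge g)$. There is $K\ge1$, polynomial in $S,A,H,\log T$ and independent of the law of $\rho$, such that for all $g,a>0$,*
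$$N(g)\le1+T\bar F(a)+K\Big(\frac ag+\frac1{g^2\bar F(K/g)}\Big).$$

*Proof.* Episodes in which $\mathcal G_t$ fails, $\|z\|_\infty>Z$ or $\rho>a$ contribute at most $1+T\bar F(a)$. In any other episode with $\delta_t\ge g$, inequality (7) gives
$$g\le\rho Z(u_t+u_t^\star)+\beta\sqrt{u_t}+\beta\sqrt{u_t^\star}.$$
Put $v_0=g^2/(64Z^2\beta^2d)$ and $v_1=g/(4Za)$. At least one of the following events must then hold:

- $A_t$: $u_t\ge\min\{v_0,v_1\}$;
- $B_t$: $u_t^\star\ge v_0$;
- $C_t$: $u_t^\star<v_0$, $\rho\le a$ and $\rho u_t^\star\ge g/(4Z)$.

Markov's inequality gives $\sum_tP(\mathcal G_t\cap\{u_t\ge v\})\le W/v$ for every $v>0$. In particular,
$$\sum_tP(\mathcal G_t\cap A_t)\le W/v_0+W/v_1.$$

The event $\mathcal G_t\cap B_t$ belongs to $\mathcal F_t$. If additionally $E_t$ holds and $\rho>2\beta\sqrt{d/v_0}=16Z\beta^2d/g$, Lemma 5 gives $u_t\ge v_0/J$. Therefore
$$\tfrac18\bar F(16Z\beta^2d/g)\sum_tP(\mathcal G_t\cap B_t)\le JW/v_0.$$

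The event $\mathcal G_t\cap C_t$ is determined by $\mathcal F_t$ and $\rho$. On it, $u_t^\star\ge v_1$ and $\rho\sqrt{u_t^\star}\ge g/(4Z\sqrt{v_0})=2\beta\sqrt d$. If additionally $E_t$ holds, Lemma 5 gives $u_t\ge v_1/J$. Therefore
$$\tfrac18\sum_tP(\mathcal G_t\cap C_t)\le JW/v_1.$$

Add the three bounds, and use Lemma 4 and the monotonicity of $\bar F$. ∎

### A.4 Proof of Theorem 2

**Claim i).** For the scale in (4), $\bar F(a)$ lies between two positive multiples of $(1+a)^{-\nu}$, with constants depending only on $\nu$. Taking $a=(Tg)^{1/(1+\nu)}$ in Lemma 6 gives
$$N(g)\lesssim T^{1/(1+\nu)}g^{-\nu/(1+\nu)}+g^{-(2+\nu)},\qquad0<g\le2H.\tag{8}$$
We have $\mathrm{Reg}_T=\int_0^{2H}N(g)\,dg$. For any $h\in(0,2H]$, (8) gives
$$\int_h^{2H}N(g)\,dg\lesssim T^{1/(1+\nu)}+h^{-(1+\nu)}.$$

For $h=g_0:=T^{-1/(2+\nu)}$, the integral over $(0,h)$ is at most $Tg_0=g_0^{-(1+\nu)}$. For $h=\Delta<\infty$, it equals $\Delta N(\Delta)\lesssim T^{1/(1+\nu)}+\Delta^{-(1+\nu)}$. If $\Delta=\infty$, the regret is zero. Choosing the larger of $g_0$ and $\Delta$ proves i).

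**Claim ii).** Let $m=1+\nu=m_\kappa$, so that $m>\kappa$. By Assumption 2,
$$\mathbb E_\Pi\max\{\Delta,g_0\}^{-m}=\int_{g_0}^\infty mx^{-m-1}\,\Pi(\Delta\le x)\,dx\le\frac{mC_\Pi}{m-\kappa}\,T^{(m-\kappa)/(m+1)}.$$
By (3), the last exponent is $1/m$. Combining this with i) proves ii). ∎

**Proof of Corollary 2.1.** For the lower bound, take $k=\lfloor T^{1/(2+\kappa)}/7\rfloor$, so that $T\ge40k^2$. If $Tq(k)\le k^2/2$, apply Lemma 2 b). Otherwise Lemma 2 a) gives regret at least $ck$. Both bounds are uniform over the law of $G$.

For the upper bound, let $\rho$ equal $a=T^{1/(2+\kappa)}$ and put $h=2K/a$. Lemma 6 gives $N(g)\lesssim a/g$ for $g\ge h$. Moreover,
$$\int_0^hN(g)\,dg\le hN(h)+Th\,\mathbf 1\{\Delta\le h\}.$$
Integrating over $g$ and then over $\Pi$ gives $\mathbb E_\Pi\mathrm{Reg}_T\lesssim a+Ta^{-1-\kappa}=2T^{1/(2+\kappa)}$. ∎
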